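# Minimax Rates for Path Planning with Learned Latent Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners such as LaP³ search for a high-reward sequence of $n$ actions by learning regions in a latent space of state snapshots that they never decode. The existing analysis covers fixed regions of trajectory space and gives about $\epsilon^{-nd}$ queries for $d$-dimensional actions. We determine what learned latent regions can achieve in deterministic, possibly discontinuous systems, under three assumptions:

1. A random action loses at most $\eta$ of the optimal value with probability at least $(\eta/c)^d$.
2. The superlevel sets of the optimal value belong to a known class $\mathcal H$ of snapshot classifiers.
3. Among any $N$ prefixes, the next snapshot distinguishes at most $CN^\alpha$ in the sense of maximal leakage. Here $C\ge2$, and $\alpha=1$ imposes no restriction.

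For every $\mathcal H$ and every fixed $n\ge2$, the minimax number of queries is $\epsilon^{-hd}$ up to logarithmic factors. The exponent is $h=1$ if $\mathcal H$ has finite star number, $h=n$ if it has infinite VC dimension, and $h=2+\alpha+\dots+\alpha^{n-2}$ otherwise. For $\alpha=0$ and small $\epsilon$, we also determine the worst-case dependence on $n$, $C$ and the VC dimension when classifiers may use the accumulated reward. The main upper bound comes from a new planner that needs only forward simulation and a weighted classification oracle.

## 1 Introduction

Path planning problems arise in robotics, compiler optimization and molecular design. The task is to find a trajectory $\mathbf x=(a_1,\dots,a_n)$ with nearly maximal reward $f(\mathbf x)$ using few simulator queries. We study deterministic problems with long horizons, where the reward may be sparse, multimodal or discontinuous.

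Optimistic methods such as DOO [3], VOOT [4] and SequOOL [5] divide the search space by a prescribed geometric rule. LaMCTS [2] instead learns the division with classifiers. Yang et al. [1] adapted this idea to planning. Their method, LaP³, learns its partition on periodic state snapshots, and their navigation ablations show a large loss in performance without this latent space.

Their theory does not cover that gain. It assumes fixed regions from which one can sample directly, and its rate is governed by the dimension of the whole trajectory. A latent region, however, must be learned, and it cannot be sampled directly because there is no decoder. A random trajectory may enter it with probability exponentially small in $n$. So when does a learned latent partition remove the horizon from the exponent, and what does the learning cost?

We answer both questions under three assumptions, stated in Sec. 3.1: a one-step version of the dilution condition of [1], realizability of the value's superlevel sets by the classifiers, and a bound $CN^\alpha$ on snapshot leakage.

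- **The exponent for every classifier class** (Theorem 1). The minimax complexity is $\tilde\Theta(\epsilon^{-hd})$, where $h$ is determined by $n$, $\alpha$ and two combinatorial properties of the class. For linear classifiers in two or more dimensions and bounded leakage, $h=2$ at every horizon $n\ge2$.
- **The cost of learning** (Theorem 2). With bounded leakage, fixed $d$ and small $\epsilon$, the worst case over score-aware classes of VC dimension $v$ is $\tilde\Theta(nCv(nc/\epsilon)^{2d})$. A planner that is told the right regions needs only $O(n(nc/\epsilon)^d)$ queries.
- **A planner** (Theorem 3). **La**tent **S**ibling **P**artitioning (LaSP) attains the upper bounds in the main case. It does not need full realizability: it competes with any corridor of regions that its classifiers can express.

## 2 Planning in a Latent Space without a Decoder

Actions lie in an atomless probability space $(A,\pi)$, for example a cube with the uniform measure. One action may stand for the whole block of controls between two snapshots. A *prefix* is a sequence of at most $n$ actions, with $n\ge2$.

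Each prefix $\mathbf x$ has a *snapshot* $s(\mathbf x)$ in a latent space $\Phi$ and a real *score* $r(\mathbf x)$, such as the reward accumulated so far. On complete trajectories $r=f$, and $f$ is bounded. The reward is *sparse* if $r=0$ on all shorter prefixes. Write $y(\mathbf x)=(s(\mathbf x),r(\mathbf x))$. Snapshots need not be Markov states.

A *query* extends the empty prefix, or a previously queried prefix $\mathbf x$, by any action $a$, and returns $y(\mathbf xa)$. The planner outputs the best complete trajectory it has queried. One rollout that reports its snapshots and scores answers a query, and $n$ queries simulate a rollout. Counting rollouts, as in [1], therefore changes our bounds by at most a factor of $n$.

A *region* is a set $U\subseteq\Phi\times\mathbb R$ that is upward closed in the score: if $(z,r)\in U$ and $r'\ge r$, then $(z,r')\in U$. A subset $R\subseteq\Phi$ is identified with the region $R\times\mathbb R$. The planner knows a class $\mathcal H$ of regions, which by convention contains the empty set and the whole space.

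Let $v$ be the VC dimension of $\mathcal H$. A finite set is a *star* if each of its points lies in some region that contains none of the others. The *star number* $b$ is the supremum of the sizes of stars. This is the star number of [6] centered at the empty set, and $v\le b$.

We assume that all functions below are measurable and that $\mathcal H$ satisfies the usual measurability conditions of VC theory.

## 3 A Theoretical Understanding of Learned Latent Partitions

### 3.1 Minimax Analysis

Let $V(\mathbf x)$ be the supremum of $f$ over the completions of $\mathbf x$, and let $f^*=\sup f$.

**Definition 1 (step dilution).** Let $c,d>0$. A problem is *$(c,d)$-step-diluted* if, for every incomplete prefix $\mathbf x$ and every $\eta\in(0,c]$,
$$\pi\{a:V(\mathbf xa)\ge V(\mathbf x)-\eta\}\ge(\eta/c)^d.$$

This is the dilution condition of [1], with no tail, applied to one action. It holds if $\pi$ is uniform on a convex body in $\mathbb R^d$ of diameter one and each map $a\mapsto V(\mathbf xa)$ is $c$-Lipschitz. To see this, shrink the body toward a maximizer by the factor $\eta/c$. The condition itself requires no continuity.

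**Definition 2 (realizability).** The class $\mathcal H$ *realizes* a problem if, for each $1\le t<n$ and $\tau\in\mathbb R$, some $U\in\mathcal H$ satisfies
$$V(\mathbf x)\ge\tau\iff y(\mathbf x)\in U\qquad\text{for all prefixes of length }t.$$

**Definition 3 (leakage).** Given incomplete prefixes $\mathbf x_1,\dots,\mathbf x_N$ of equal length, let $p_i$ be the density of $s(\mathbf x_ia)$, for $a\sim\pi$, with respect to a common dominating measure. Define $\Lambda(N)$ as the supremum of $\int\max_i p_i$ over all such lists. For $C\ge1$ and $\alpha\in[0,1]$, the problem has *$(C,\alpha)$-leakage* if $\Lambda(N)\le CN^\alpha$ for all $N$.

If one of the $N$ prefixes is chosen uniformly, then $N^{-1}\int\max_ip_i$ is the best probability of identifying it from the next snapshot. The logarithm of the integral is the maximal leakage of [7]. Always $1\le\Lambda(N)\le N$, so $\alpha=1$ is no assumption. The score does not enter this definition.

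Fix $(n,c,d,C,\alpha,\mathcal H)$. Let $T^*(\epsilon)$ be the smallest budget with which some randomized planner finds $f(\mathbf x)\ge f^*-\epsilon$, with probability at least $2/3$, on every problem satisfying Definitions 1–3. Put
$$h_n(\alpha)=1+\sum_{j=0}^{n-2}\alpha^j.$$
Then $h_n(0)=2$, $h_n(1)=n$, and $h_n(\alpha)\le1+1/(1-\alpha)$ for $\alpha<1$.

**Theorem 1.** *Let $\mathcal H$ be any class of subsets of $\Phi$. Fix $n\ge2$, $c,d>0$, $C\ge2$ and $\alpha\in[0,1]$. As $\epsilon\to0$,*
$$T^*(\epsilon)=\tilde\Theta(\epsilon^{-hd}),\qquad
h=\begin{cases}1&\text{if }b<\infty,\\ h_n(\alpha)&\text{if }b=\infty\text{ and }v<\infty,\\ n&\text{if }v=\infty.\end{cases}$$
*The notation hides powers of $\log(1/\epsilon)$ and constants depending on the fixed parameters and $\mathcal H$. The lower bounds hold even for sparse rewards and snapshots that are Markov states.*

The next theorem makes the other parameters explicit when leakage is bounded. It allows regions that use the score.

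**Theorem 2.** *Let $\alpha=0$, $n\ge4$, $C\ge2$ and $v\ge10$. Suppose $(nc/(16\epsilon))^d\ge2\max\{C,v\}$. Every class of regions with VC dimension at most $v$ satisfies*
$$T^*(\epsilon)=\tilde O\big(nCv\,(nc/\epsilon)^{2d}\big).$$
*Some such class, which may depend on all the parameters including $\epsilon$, satisfies*
$$T^*(\epsilon)=\Omega\big(nCv\,(nc/(16\epsilon))^{2d}\big).$$
*The constants are absolute. The lower bound holds for additive rewards and Markov snapshots.*

All proofs are in Appendix A.

### 3.2 Implications of Theorems 1 and 2

**The choice of classifier.** Each case contains familiar classes.

| Class | Exponent for $\alpha=0$ | Exponent for $\alpha=1$ |
|---|---|---|
| Cells of a fixed finite grid; thresholds on one feature | $d$ | $d$ |
| Halfspaces, balls or boxes in $\mathbb R^D$, $D\ge2$ | $2d$ | $nd$ |
| All convex sets in $\mathbb R^2$; unrestricted Gaussian-kernel classifiers | $nd$ | $nd$ |

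Random shooting attains the exponent $nd$. In the last row, no planner improves on that exponent in the worst case, although the class describes the value's superlevel sets exactly.

**Learning doubles the exponent.** Put $q=(\epsilon/(nc))^d$. A planner that is told the regions $\{V\ge f^*-t\epsilon/n\}$ can resample each action until it enters the next region. This takes at most $n/q$ queries in expectation. In the setting of Theorem 2, having to learn the regions costs a further factor of order $Cv/q$, for fixed $d$ and up to logarithms.

**The role of the latent space.** Applying a function to the snapshots cannot increase $\Lambda$, and an invertible re-encoding leaves it unchanged. A useful encoder therefore discards information about the previous state while keeping the good regions expressible. The dimension of its output matters only through $v$ and $\Lambda$.

**Maximum node values.** The score can identify the previous prefix exactly, yet it adds nothing to the leakage term. Among prefixes that reach the same latent point, only the highest-scoring fraction is needed (Lemma 1). This parallels the decision in [1] to rank regions by their best value.

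### 3.3 Related Work and Limitations

Bull [9] and Sunkara and Tripathy [10] adapt partitions of the input space. Hashimoto et al. [8] analyze optimization by repeated classification, assuming that level sets lie in a VC class with bounded disagreement coefficient. These methods can sample directly in the space they partition.

For deterministic control, Wen and Van Roy [11] assume bounded eluder dimension of an action-value class. Yang, Ni and Wang [12] obtain optimal regret given a metric on states and actions. We assume no metric, and our main case has infinite star number.

The closest results concern stochastic MDPs. Mhammedi et al. [14] combine simulator resets and value realizability with coverability or with pushforward coverability, a condition originating in [13]. Krishnamurthy et al. [15] study the limits of resets for policy classes, and Lev-Yehudi and Indelman [16] address the horizon dependence of sparse sampling.

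Our case $\alpha=0$ is a form of pushforward coverability *after averaging over actions*. The unaveraged coefficient is infinite for a deterministic system with a continuum of successors. Treating the actions as noise does not reduce our problem to those results either, since an additive guarantee on expected reward does not detect exponentially rare trajectories. Allowing $\alpha>0$ weakens coverability further, and Corollary 2 shows that the gain can be superpolynomial.

LaSP uses several existing ideas. Restarting from selected prefixes appears in "go with the winners" [17] and Go-Explore [18]. Our rule for finite star number resembles width-based pruning [19]. Classifiers drive exploration in EX2 [20] and HOMER [21]. The doubling of weights comes from set-cover algorithms [22, 23]. Our contribution is the bound on the population size in terms of leakage, together with the matching lower bounds.

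We do not analyze LaP³ as implemented. Its classifiers separate samples by reward, whereas ours separate them by parent. Our bounds count queries and oracle calls, and exact weighted classification can be computationally hard. The lower bounds use discontinuous systems, so smoothness may permit better rates.

## 4 LaSP for Path Planning

LaSP advances a population of prefixes one layer at a time. It cannot tell which region leads to high reward. It therefore protects every region that receives a noticeable share of the children of any single parent. A child can protect many regions at once, which keeps the population small.

**Algorithm 1: LaSP**

**Input:** a class $\mathcal H$ of finite VC dimension $v$, a width $q\in(0,1]$, and $\delta\in(0,1/2]$.

Start with the empty prefix as the only parent. For $t=1,\dots,n$:

1. Let $N$ be the number of parents, counting repetitions. Let $M$ be the least positive integer with $qM\ge192\Delta$, where
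$$\Delta=v\ln(2NM+1)+\ln\frac{16n(N+1)}\delta.$$
Set $\theta=qM/8$.
2. Query $NM$ independent children. Each extends a uniformly chosen parent by an action drawn from $\pi$. If $t=n$, return the best child.
3. Give each child weight $1/(NM)$. Let $w(U)$ be the current weight of the children with $y\in U$. Let $X_i(U)$ be the number of children of parent $i$ with $y\in U$.
4. While some $i$ and $U\in\mathcal H$ satisfy $X_i(U)/\theta-w(U)>1$, double the weight of every child in $U$.
5. Let $W$ be the total weight. Draw $\lceil W\ln(2n/\delta)\rceil$ new parents independently from the children, in proportion to weight.

For each $i$, the search in step 4 is a weighted binary classification problem. The children of parent $i$ are positive examples of weight $1/\theta$, and every child is a negative example with its current weight. The learned regions partition the space, and the final weights are constant on each cell.

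**Definition 4 (corridor).** Fix $U_1,\dots,U_{n-1}\in\mathcal H$ and $\tau\in\mathbb R$. Call the empty prefix *good*. Call a prefix of length $1\le t<n$ good if $y\in U_t$, and a complete trajectory good if $f\ge\tau$. The regions form a *corridor of width $q$ and value $\tau$* if a random action extends each good incomplete prefix to a good prefix with probability at least $q$.

**Theorem 3.** *Suppose $v<\infty$, the problem has $(C,\alpha)$-leakage, and $\mathcal H$ contains a corridor of width $q$ and value $\tau$. For a sufficiently large absolute constant $\kappa$, put*
$$h=h_n(\alpha),\qquad L=\ln\frac{4nCv}{q\delta},\qquad B=\frac{\kappa hCL^2}{q}.$$
*With probability at least $1-\delta$, LaSP returns a trajectory with $f\ge\tau$, uses*
$$O\!\left(\frac{nhvL}{q}\,B^{h-1}\right)$$
*queries, and makes at most $nB^{2(h-1)}$ classification calls.*

For fixed $\alpha<1$, the query bound is linear in $n$ up to logarithms. For $\alpha=0$ it is $\tilde O(nCv/q^2)$. The theorem assumes neither dilution nor realizability.

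The proof rests on the following lemma. It extracts, from the pooled children, a portion of small total mass that serves every parent at once.

**Lemma 1 (upper envelope).** *Let $P_1,\dots,P_N$ be probability measures on $\Phi\times\mathbb R$ whose $\Phi$-marginals have densities $p_i$. There is a measure $\nu\le\sum_iP_i$, of total mass $\int\max_ip_i$, such that $\nu(U)\ge P_i(U)$ for every $i$ and every region $U$.*

The algorithm never estimates $\nu$. Its existence alone forces step 4 to stop at small total weight.

**Unknown parameters.** Run LaSP for $j=1,2,\dots$ with width $2^{-j}$ and failure probability $\delta/(2j^2)$. Under Definitions 1–3, with probability at least $1-\delta$, every run $j$ is $nc\,2^{-j/d}$-optimal and costs $\tilde O(2^{jh})$ queries. The gap after $T$ queries is therefore $\tilde O(T^{-1/(hd)})$ for large $T$, with $h=h_n(\alpha)$. No knowledge of $c,d,C$ or $\alpha$ is needed.

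## 5 LaSP on Synthetic Environments

We verify the hypotheses of Theorem 3 in two families of environments.

**Navigation with distractors.** An agent moves in $[0,1]^2$ among arbitrary unknown obstacles. An action consists of a displacement, uniform in a disc of radius $\rho\le1$, and an independent distractor $\xi\in\mathbb R^{D-2}$ with any fixed law. The snapshot is an unknown invertible linear image of the pair (position, $\xi$). After a collision or an exit from the square, it is a fixed failure symbol.

**Corollary 1.** *Suppose a polygonal path from the start has $n$ edges of length at most $\rho/2$, and its closed $\rho/4$-neighborhood lies in free space. Suppose $f\ge\tau$ on all collision-free trajectories that end within $\rho/4$ of its endpoint. Then LaSP with quadratic classifiers finds $f\ge\tau$, with probability at least $1-\delta$, in $\tilde O(nD^2/\rho^2)$ queries.*

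The reward may have any local optima elsewhere.

**High-dimensional nonlinear dynamics.** Let the snapshots be $z_t=\Psi_t(z_{t-1})+a_t\in\mathbb R^D$, with $\pi=\mathcal N(0,I_D)$. The maps $\Psi_t$ are unknown and may be discontinuous.

**Corollary 2.** *Suppose the range of each $\Psi_t$ is covered by $K$ balls of radius $R$. If there is a corridor of halfspaces of width $q$, then LaSP attains its value, with probability at least $1-\delta$, in $\tilde O(nDKe^{R^2}/q^3)$ queries.*

This uses $\alpha=1/2$. With $\alpha=0$, even a single ball of means of fixed radius requires $C=e^{\Omega(\sqrt D)}$.

## 6 Conclusion

Under step dilution, realizability and a leakage bound, we have determined the minimax exponent of deterministic path planning for every class of snapshot classifiers. For common classes such as halfspaces, bounded leakage gives an $n$-step problem the exponent of a two-step problem, and this cannot be improved in the worst case. A planner built from weighted classifiers attains that exponent without decoding the latent space.

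## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $S=\sum_iP_i$ and disintegrate it as $S(dz,dr)=\sigma(dz)K_z(dr)$, where each $K_z$ is a probability measure on $\mathbb R$. Let $\phi_i=dP_i/dS\in[0,1]$. With $\sigma$ as the dominating measure,
$$p_i(z)=\int\phi_i(z,r)K_z(dr).$$
Put $m(z)=\max_ip_i(z)\le1$.

Let $\nu_z\le K_z$ be the uppermost portion of $K_z$ of mass $m(z)$, splitting an atom if necessary. Thus
$$\nu_z(I)=\min\{m(z),K_z(I)\}$$
for every upward closed $I\subseteq\mathbb R$. This formula also shows that $z\mapsto\nu_z$ is measurable. The measure $\nu=\sigma(dz)\nu_z(dr)$ satisfies $\nu\le S$ and has mass $\int m\,d\sigma$.

Each section $U_z$ of a region is upward closed, so
$$\int_{U_z}\phi_i(z,r)K_z(dr)\le\min\{p_i(z),K_z(U_z)\}\le\nu_z(U_z).$$
Integrating over $z$ gives $P_i(U)\le\nu(U)$. ∎

### A.2 One Layer of LaSP

We use the relative Vapnik–Chervonenkis inequalities [24, Theorem 5.1], combined with Sauer's lemma. Take $k$ i.i.d. points and a class of VC dimension at most $v$, and put $\Delta=v\ln(2k+1)+\ln(8/\delta')$. With probability at least $1-\delta'$, every set in the class has a count $X$ and an expected count $\mu$ satisfying
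$$\mu-X\le2\sqrt{\mu\Delta},\qquad X-\mu\le2\sqrt{X\Delta}.$$
Since $2\sqrt{a\Delta}\le a/2+2\Delta$ for $a\ge0$, these imply
$$\mu\le2X+4\Delta,\qquad X\le2\mu+4\Delta.\tag{1}$$

**Lemma 2.** *Condition on the parents $\mathbf x_1,\dots,\mathbf x_N$ in an iteration $t<n$. Let $P_i$ be the law of $y(\mathbf x_ia)$, and put $\lambda=\log_2(16N^2M/q)$. With probability at least $1-\delta/(2n)$:*

*(a) The number of doubling steps and $W-1$ are both at most $192\lambda\Lambda(N)/q$.*

*(b) At the end of step 4, every $U\in\mathcal H$ with $\max_iP_i(U)\ge q$ has $w(U)\ge1$.*

*Proof.* Take $\nu$ from Lemma 1, and let $S=\sum_iP_i$. For the analysis only, *mark* each child independently with probability $(d\nu/dS)(y)$. Let $Y(U)$ count the marked children in $U$.

The triples (parent index, $y$, mark) are i.i.d., and $y$ has law $S/N$. Hence
$$\mathbb EX_i(U)=MP_i(U),\qquad\mathbb EY(U)=M\nu(U).$$
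Each of these $N+1$ families of events is obtained by intersecting $\mathcal H$ with a fixed event, so it has VC dimension at most $v$. Apply (1) to each family with $\delta'=\delta/(2n(N+1))$. This gives the $\Delta$ of Algorithm 1. We work on the event that all these inequalities hold. Note that $\theta\ge24\Delta$.

Since $P_i(U)\le\nu(U)$, two applications of (1) give $X_i(U)\le4Y(U)+12\Delta$. Consequently,
$$X_i(U)>\theta\quad\Longrightarrow\quad X_i(U)\le8Y(U).\tag{2}$$
Applying (1) to the whole space shows that at most $2M\Lambda(N)+4\Delta\le3M\Lambda(N)$ children are marked.

At a doubling step, $w(U)<X_i(U)/\theta\le8N/q$. No child's weight therefore exceeds $16N/q$, and each child is doubled at most $\lambda$ times. Every doubling step also has $X_i(U)>\theta$, so (2) applies. Summing over the steps, with $w(U)$ evaluated just before each doubling,
$$\sum_{\text{steps}}\big(1+w(U)\big)\le\sum_{\text{steps}}\frac{X_i(U)}\theta\le\frac8\theta\sum_{\text{steps}}Y(U)\le\frac{24\lambda M\Lambda(N)}\theta=\frac{192\lambda\Lambda(N)}q.$$
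The total weight starts at 1 and increases by $w(U)$ at each step. This proves (a).

If $P_i(U)\ge q$, then (1) gives $X_i(U)\ge qM/2-2\Delta\ge2\theta$. At termination, $w(U)\ge X_i(U)/\theta-1\ge1$. This proves (b). ∎

### A.3 Proof of Theorem 3

**Correctness.** Suppose iteration $t<n$ has a good parent. On the event of Lemma 2, $w(U_t)\ge1$. Step 5 then misses $U_t$ with probability at most
$$(1-1/W)^{W\ln(2n/\delta)}\le\delta/(2n).$$
If iteration $n$ has a good parent, it produces no good child with probability at most
$$(1-q/N)^{NM}\le e^{-qM}\le\delta/(2n).$$
By a union bound, with probability at least $1-\delta$ the conclusions of Lemma 2 hold in every iteration $t<n$ and the output is good.

**Cost.** Work on this event. Let $N_t$ be the number of parents of length $t$, and define $e_0=0$ and $e_t=1+\alpha e_{t-1}$. The sequence $e_t$ is nondecreasing, and $e_{n-1}=h-1$. We show by induction that $N_t\le B^{e_t}$, starting from $N_0=1$.

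Suppose $N=N_{t-1}\le B^{e_{t-1}}$, and take $\kappa\ge3$. Since $h\le n$, we have $\ln B\le\ln\kappa+2L$. Thus $\ln N=O(hL\ln\kappa)$, and the definitions of $M$ and $\lambda$ give
$$M=O\!\left(\frac vq(L+\ln N)\right)=O\!\left(\frac{vhL\ln\kappa}q\right),\qquad\lambda=O(hL\ln\kappa),$$
with absolute constants. For $t<n$, Lemma 2(a) now yields
$$N_t\le1+L\left(1+\frac{192\lambda CN^\alpha}q\right)\le O(\ln\kappa)\,\frac{hCL^2}q\,N^\alpha.$$
For large $\kappa$ this is at most $BN^\alpha\le B^{e_t}$, which completes the induction.

Each iteration makes $NM\le B^{h-1}M$ queries, giving the stated query bound. Each iteration $t<n$ makes at most $N(1+192\lambda\Lambda(N)/q)\le B^{2(h-1)}$ classification calls. ∎

### A.4 From Markov Chains to Deterministic Systems

Two of our hard instances are easiest to describe as finite layered Markov chains. The outcome of a transition consists of the next state and a score increment. A *sampling planner* may request an independent transition from the initial state or from the result of any earlier request.

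**Lemma 3.** *Consider a finite family of such chains with rational transition probabilities, and let $J$ be a common denominator. Each chain can be replaced by a random deterministic system that has exactly the same transition laws under $a\sim\pi$. For any planner making $T$ queries, there is a sampling planner making at most $T$ requests that simulates it, on every chain of the family, within total variation distance $T^2/J$.*

*Proof.* Divide $A$ into $J$ bins of equal measure. Independently for each layer and state, assign outcomes to bins uniformly at random, subject to the exact required proportions. The snapshot is the state.

The simulator answers a repeated (layer, state, bin) from memory, and otherwise requests a fresh transition. In the deterministic system, a new bin gives a draw without replacement from an urn of size $J$ from which fewer than $T$ items have been removed. This is within total variation distance $T/J$ of a fresh transition. Sum over the queries. ∎

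Definitions 1–3 hold for every realization of the system whenever they hold for the chain, and $J$ can be arbitrarily large. It therefore suffices to prove lower bounds against sampling planners. In each lower bound we average over random instances, which yields a fixed hard instance for each planner.

### A.5 Proof of Theorem 1

**Upper bounds.** Let $\epsilon\le nc$ and $q=(\epsilon/(nc))^d$. By Definitions 1 and 2, the regions realizing $\{V\ge f^*-t\epsilon/n\}$ at each length $t$ form a corridor of width $q$ and value $f^*-\epsilon$.

- *Any class.* A random trajectory stays in the corridor with probability at least $q^n$. Random shooting therefore needs $O(nq^{-n})$ queries.
- *Finite $v$.* Apply Theorem 3 with $\delta=1/3$, stopping if its query bound is exceeded.
- *Finite $b$.* Draw $\lceil\ln(3n)/q\rceil$ children from each parent. In each layer but the last, retain an inclusion-minimal subset that meets every region met by the children. By minimality, each retained point is the only retained point in some region. The subset is thus a star and has at most $b$ elements. A good parent has no good child with probability at most $1/(3n)$, and if a good child exists then one is retained. The total is $O(nb\ln(3n)/q)$ queries.

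**Lower bounds.** Let $Q$ be the largest integer such that $g:=cQ^{-1/d}>\epsilon$. Then $Q=\Theta(\epsilon^{-d})$. We use sparse rewards in $\{0,g\}$ with $f^*=g$, so the planner must find the reward $g$.

Call a prefix *live* if $V=g$. Definition 1 holds whenever each live prefix stays live with probability at least $1/Q$. Definition 2 holds whenever some region picks out the live prefixes at each length $1\le t<n$. The final snapshot is constant in all three constructions.

*Any class.* Make all snapshots equal. Pay $g$ exactly when the last action lies in a uniformly random one of $Q$ equal bins. Then $T$ queries succeed with probability at most $T/Q$, so $T^*=\Omega(Q)$.

*Infinite star number.* Build a tree of depth $n-1$ with $K_t$ nodes at depth $t$. Set $K_0=1$, and give each node at depth $t$ exactly
$$k_t=\lfloor QK_t^{\alpha-1}\rfloor$$
children. Then $K_{t+1}\le QK_t^\alpha$, so $K_t^{1-\alpha}\le Q$ by induction. Hence $1\le k_t\le Q$ and $K_{t+1}\ge(Q/2)K_t^\alpha$. It follows that
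$$K_{n-1}\ge(Q/2)^{h_n(\alpha)-1}.$$

Label the nodes and an absorbing state $\bot$ by distinct points of a star. Divide $A$ into $Q$ equal bins. At an internal node, one bin leads to each child, and the remaining bins lead to $\bot$. Pay $g$ in the last step for one uniformly random pair (leaf, bin).

At each length there is exactly one live snapshot, and the star property supplies a region that isolates it. A live prefix stays live with probability $1/Q$.

To check leakage, take $N$ prefixes of length $t\le n-2$. They occupy $N'\le\min\{N,K_t\}$ distinct tree nodes, so
$$\int\max_ip_i\le1+\frac{N'k_t}Q\le1+N'K_t^{\alpha-1}\le1+N^\alpha\le2N^\alpha.$$
In the last step the integral is 1.

Each query tests at most one pair (leaf, bin), and the snapshots do not depend on the rewarding pair. The success probability is therefore at most $T/(K_{n-1}Q)$. This gives $T^*=\Omega(Q^{h_n(\alpha)})$.

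*Infinite VC dimension.* Take a shattered set $Z$ of large even size. For $1\le t<n$, independently choose a uniformly random half $G_t\subset Z$ as the live states. The initial state is live. The transitions into layer $t<n$ are as follows.

- From a live state, the next state is uniform on $G_t$ with probability $1/Q$, and otherwise uniform on $Z\setminus G_t$.
- From any other state, the next state is uniform on $Z\setminus G_t$.

In the last step, a live state pays $g$ with probability $1/Q$. Shattering gives realizability. Each layer has at most two transition laws, so $\Lambda\le2$.

Consider a sampling planner. Write $G_t$ as the image of a fixed half of $Z$ under a uniformly random permutation. Give every request its own coin of bias $1/Q$. Its result is live if its parent is live and the coin shows heads. Generate the snapshot by picking a uniform element of the appropriate fixed half and applying the permutation.

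Except with probability $T^2/|Z|$, no element is picked twice in a layer. Until that happens, each snapshot is uniform among those not yet seen in its layer, whatever the coins show. We can therefore couple the run, up to the first repeated pick or the first reward, with a null run that shows such snapshots and never pays.

In the null run, the requests are independent of the coins. Each complete trajectory has heads on all $n$ of its coins with probability $Q^{-n}$. Including the error from Lemma 3, the success probability is at most
$$TQ^{-n}+T^2/|Z|+T^2/J.$$
Letting $|Z|$ and then $J$ grow gives $T^*=\Omega(Q^n)$. ∎

### A.6 Proof of Theorem 2

The upper bound is Theorem 3 with $\alpha=0$, applied to the corridor from A.5.

For the lower bound, put
$$m=\lfloor n/4\rfloor,\qquad K=\lfloor C\rfloor,\qquad u=\lfloor v/10\rfloor.$$
Let $Q$ be the largest integer strictly below $(mc/(2\epsilon))^d$, and put $g=cQ^{-1/d}$. Since $m\ge n/8$, the hypothesis gives
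$$Q\ge\tfrac12\big(nc/(16\epsilon)\big)^d\ge\max\{K,u\},\qquad\epsilon<mg/2.\tag{3}$$

**The chain.** There are $m$ consecutive stages of four steps each, followed by $n-4m$ idle steps. Let $p$ be a large prime. Each stage independently hides a uniform pair $(i^*,j^*)\in[K]\times[Q]$ and the graph $\Gamma\subset\mathbb F_p^2$ of a uniformly random polynomial of degree less than $u$. Its steps are:

1. From the root, move to a uniform $i\in[K]$.
2. From $i$, move to $(i,j)$ with $j$ uniform in $[Q]$.
3. From $(i^*,j^*)$, move with probability $1/Q$ to a uniform point of $\Gamma$. Otherwise, and from every other pair, move to a uniform point of $\mathbb F_p^2\setminus\Gamma$.
4. Return to the root. From a point of $\Gamma$, add a bonus $g$ to the score with probability $1/Q$.

Thus $f^*=mg$.

**The assumptions.** Every step decreases $V$ by either $0$ or $g$. The decrease is $0$ with probability at least $1/Q$, because $K\le Q$. This gives step dilution. The leakage integrals of the four steps are at most $1$, $K$, $2$ and $1$, so $\Lambda\le C$.

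Let $\mathcal G$ consist of the empty set, the singletons of $[K]$ and of $[K]\times[Q]$, and all graphs of polynomials of degree less than $u$. It has VC dimension at most $u$. Indeed, a shattered set of $u+1$ points would lie on one graph, and any graph through $u$ of them would contain the last one too. Let $\mathcal H$ consist of the regions
$$\{(z,r):r+g\mathbf 1_G(z)\ge\tau\},\qquad G\in\mathcal G,\quad\tau\in[-\infty,\infty].$$
At each length, $V=r+g\mathbf 1_G(s)+\text{constant}$, where $G$ is one of $\emptyset$, $\{i^*\}$, $\{(i^*,j^*)\}$ and $\Gamma$. Hence $\mathcal H$ realizes the problem.

On $10u$ points, the threshold $\tau$ has at most $20u+1$ distinct effects. By Sauer's lemma, $\mathcal G$ has at most $(10e)^u$ traces. Since $(20u+1)(10e)^u<2^{10u}$, the VC dimension of $\mathcal H$ is less than $10u\le v$.

**One stage.** Put $T'=KuQ^2/16$. We claim that a sampling planner observes a given stage's bonus within its first $T'$ requests in that stage with probability at most $1/8+o(1)$, as $p\to\infty$. The other stages are independent of this one, so we regard them as internal randomness of the planner.

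Give each request in steps 3 and 4 its own coin of bias $1/Q$. Call a step-3 request *flagged* if it starts from $(i^*,j^*)$ and its coin shows heads. Call a step-4 request *winning* if it extends a flagged request and its coin shows heads. Flagged requests are exactly those that land on $\Gamma$, and winning requests are exactly those that pay.

Define a null run in which every step-3 answer is an independent uniform point of $\mathbb F_p^2$ and no bonus is paid. To couple it with the real run, draw the answers in advance in two lists, one for flagged requests and one for unflagged requests.

- The first $u$ flagged answers are uniform points on the random graph $\Gamma$. If their first coordinates are distinct, polynomial interpolation makes their second coordinates independent and uniform. Their joint law is therefore within total variation distance $u^2/p$ of $u$ independent uniform points.
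- Generate the unflagged answers as independent uniform points, redrawing any that fall on $\Gamma$. A redraw occurs among the first $T'$ of them with probability at most $T'/p$.

Thus, except with probability $(u^2+T')/p$, the runs agree until the $(u+1)$-st flag, the first win, or the end of the first $T'$ requests.

In the null run, the requests are independent of the hidden pair and of all coins. The expected number of flags is at most $T'/(KQ^2)$, and the expected number of wins is at most $T'/(KQ^3)$. By Markov's inequality and $Q\ge u$, the real run pays within its first $T'$ requests with probability at most
$$\frac{T'}{KuQ^2}+\frac{T'}{KQ^3}+o(1)\le\frac18+o(1).$$

**All stages.** Suppose the budget is $T\le mT'/4$. At most $m/4$ stages receive more than $T'$ requests. By the claim and Markov's inequality, the probability that more than $m/4$ stages pay within their first $T'$ requests is at most $1/2+o(1)$.

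Outside that event, the planner observes bonuses in at most $m/2$ stages. By (3), none of its trajectories is then $\epsilon$-optimal. Taking $p$ large, and then $J$ large in Lemma 3, makes the success probability less than $2/3$. Therefore
$$T^*(\epsilon)>\frac{mKuQ^2}{64}=\Omega\big(nCv\,(nc/(16\epsilon))^{2d}\big).\qquad∎$$

### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $p_0,\dots,p_n$ be the vertices of the path. Let $U_t$ be the set of non-failure snapshots whose position is within $\rho/4$ of $p_t$. This is a quadratic threshold set in $\mathbb R^D$, and the class of such sets has VC dimension $O(D^2)$.

From any position within $\rho/4$ of $p_{t-1}$, the whole disc of radius $\rho/4$ about $p_t$ is within distance $\rho$. Each such move stays in the free neighborhood of the path. The regions therefore form a corridor of width $1/16$.

Outside the failure symbol, the next position has density $O(\rho^{-2})$ on the unit square, and the distractor is independent with a fixed law. All snapshot laws are thus dominated by a single measure of mass $O(\rho^{-2})$. Apply Theorem 3 with $\alpha=0$ and $C=O(\rho^{-2})$. ∎

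**Corollary 2.** Fix a layer. Let $\mu$ be the uniform mixture of the $K$ Gaussians with identity covariance centered at the centers of the balls. Each transition law $P_i$ is a Gaussian whose mean is within $R$ of some center, so
$$\int(dP_i/d\mu)^2\,d\mu\le Ke^{R^2}.$$
By the Cauchy–Schwarz inequality,
$$\int\max_i\frac{dP_i}{d\mu}\,d\mu\le\left(\sum_{i=1}^N\int\Big(\frac{dP_i}{d\mu}\Big)^2d\mu\right)^{1/2}\le\sqrt{Ke^{R^2}}\;N^{1/2}.$$
Apply Theorem 3 with $C=\sqrt{Ke^{R^2}}$, $\alpha=1/2$, $h<3$ and $v=D+1$.

For the comparison with $\alpha=0$, let $\zeta\sim\mathcal N(0,I_D)$. The supremum of the Gaussian densities with means in a ball of radius $R$ has integral at least $\mathbb E\,e^{R\|\zeta\|-R^2/2}$. For fixed $R>0$, this is $e^{\Omega(\sqrt D)}$ by Jensen's inequality. ∎
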